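\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yb}{\bar y}

\begin{document}

\title{A Sharp Wilks Theorem for the Jackknife Empirical Likelihood $K$-sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The jackknife empirical likelihood test of Sang, Dang and Zhao compares $K$ distributions and is calibrated by $\chi^2_{K-1}$. This limit is known for a fixed number of samples of comparable sizes from a fixed distribution. We let the number of samples, their sizes $n_k$ and the dimension vary together, and we assume no moment of the data beyond the second. If very small samples are excluded, the calibration is valid whenever $\sum_k n_k\E\log(1+g^4/n_k^2)=o(\sqrt K)$, where $g$ is the standardized first projection of the Euclidean distance. We also compute the shift of the null distribution beyond this range. It shows that the condition is necessary for every distribution with infinite fourth moment, and for the others outside an explicit exceptional case. For $K$ samples of size $m$, the exact range guaranteed by $q$ moments is $K=O(m^{q-2})$ if $2\le q<4$, and $K=o(m^2)$ if $q\ge4$.

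\vskip.2cm
\noindent{\bf Keywords:} Bartlett constant, Categorical Gini correlation, Heavy tails, Jackknife empirical likelihood, Many samples, Wilks' theorem.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62G10, 62G20
\end{abstract}

\section{Introduction}

Deciding whether several independent samples share one distribution is among the oldest problems of nonparametric statistics. In many applications the samples come from a large number of sites, batches or classes, and their sizes differ widely. A limit theorem with a fixed number $K$ of samples gives no assurance there, because a small error made in each sample is repeated $K$ times.

Tests built on Euclidean distances, such as those based on distance components \cite{Rizzo} or on the categorical Gini correlation \cite{Dang}, are usually calibrated by permutation. Empirical likelihood (EL) \cite{Owen} and its jackknife version (JEL) \cite{Jing} offer an alternative. Following the two-sample test of Wan, Liu and Deng \cite{Wan}, Sang, Dang and Zhao \cite{SDZ} constructed a JEL ratio $R$ for $K$ samples. Their main theorem gives $-2\log R\to\chi^2_{K-1}$ under the null hypothesis, when $K$ and the distribution are fixed and all sample proportions have positive limits. We know of no later extension of that theorem. Sang and Dang \cite{SD} treated a growing dimension with fixed $K$, and Kim \cite{Kim} treated a growing $K$, both for other statistics.

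The nearest results concern likelihood ratios with a growing number $p$ of constraints and $n$ observations. For EL, Hjort, McKeague and Van Keilegom \cite{Hjort} allowed $p=o(n^{1/3})$, and Chen, Peng and Qin \cite{CPQ} approached $n^{1/2}$. Shen and Xu \cite{SX} recently reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions. Peng and Tan \cite{PT} allowed a growing number of constraints in JEL. These are sufficient conditions for one-sample problems, and they do not cover $R$, which combines $K+1$ dependent likelihoods through a nuisance parameter. For parametric models, Portnoy \cite{Portnoy} obtained the rate $n^{2/3}$, He {\em et al.} \cite{He} gave necessary and sufficient conditions for Gaussian tests, and Dette and D\"ornemann \cite{DD} studied many Gaussian samples.

We determine how far the Wilks theorem of \cite{SDZ} extends. We remove the balance condition, let the dimension vary, and give a criterion for the growth of $K$ that is sufficient and, outside an explicit exceptional case, necessary. With four moments and equal sample sizes the criterion is $K=o(n^{2/3})$, with no logarithmic loss. With fewer moments it is an explicit function of the tail. As in \cite{Portnoy,He}, the principle is to compare the accumulated bias with $\sqrt K$. The main work is to find this bias under a second moment only. For that purpose we isolate the effect of one extreme observation, an idea used for Student's statistic by Hall and Wang \cite{HW}.

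Section 2 recalls the test and states the results. Section 3 evaluates them for several families of distributions, and Section 4 summarizes what is settled and what is left open. The Appendix contains the proofs.

\section{JEL test for a growing number of samples}

Let ${\cal A}_1,\dots,{\cal A}_K$, $K\ge2$, be independent random samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$ on $\mathbb R^d$. Let ${\cal A}_0$ be their union and $n_0=n$ its size. The null hypothesis is $H_0:F_1=\dots=F_K=F$. We allow $K$, the $n_k$, $d$ and $F$ to depend on $n$, and limits are taken as $n\to\infty$. Sums over $k$ run from $1$ to $K$ unless indicated.

\subsection{Gini distances and the JEL ratio}

The Gini distance of a distribution is $\E\|X-X'\|$, where $X,X'$ are independent draws from it. The categorical Gini correlation vanishes, and $H_0$ holds, exactly when the $F_k$ and their mixture have the same Gini distance \cite{Dang,SDZ}. For $0\le k\le K$, let $U_k$ be the mean of the pairwise distances in ${\cal A}_k$, and let $U_k^{(-i)}$ be the same mean without the $i$th observation. The pseudo-values are $\hat V^k_i=n_kU_k-(n_k-1)U_k^{(-i)}$. The ratio of \cite{SDZ} is
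\[
R=\sup_\theta\prod_{k=0}^KR_k(\theta),\qquad
R_k(\theta)=\max\Big\{\prod_{i=1}^{n_k}n_kp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat V_i^k=\theta\Big\},
\]
where $R_k(\theta)=0$ if the constraints cannot be met.

Under $H_0$, let $\theta_0=\E\|X-X'\|$, and let $\sigma^2\in(0,\infty)$ be the variance of $\E(\|X-X'\|\mid X)$. We use the standardized Hoeffding projections
\[
g(x)=\frac{\E\|x-X\|-\theta_0}{\sigma},\qquad
\psi(x,x')=\frac{\|x-x'\|-\theta_0}{\sigma}-g(x)-g(x'),
\]
and abbreviate $g(X)$ and $\psi(X,X')$ to $g$ and $\psi$ inside expectations.

\subsection{Wilks' theorem and its exact range}

Define
\[
\delta(m)=m\,\E\log\Big(1+\frac{g^4}{m^2}\Big),\qquad \Lambda_n=\sum_k\delta(n_k),
\]
and assume
\begin{itemize}
\item \textbf{A1.} As $n$ varies, $g^2$ is uniformly integrable and $\E\psi^4$ is bounded;
\item \textbf{A2.} $\sum_kn_k^{-3}\to0$.
\end{itemize}

\begin{theorem}\label{thm:wilks}
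Under $H_0$, \textbf{A1} and \textbf{A2}, if $\Lambda_n=o(\sqrt K)$, then
\begin{equation}\label{W}
\sup_x\big|\PP(-2\log R\le x)-\PP(\chi^2_{K-1}\le x)\big|\to0 .
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}\label{rem:contains}
For fixed $F$, \textbf{A1} is just the condition $0<\sigma<\infty$ of \cite{SDZ}. Indeed $\sigma g(x)-\|x\|$ is bounded, so $\E|g|^q<\infty$ if and only if $\E\|X\|^q<\infty$. Moreover, $\sigma\psi$ is the doubly centered version of $\|x-x'\|-\|x\|-\|x'\|$. This function is at most $2(\|x\|\|x'\|)^{1/2}$ in absolute value, so two moments of $X$ give four moments of $\psi$. For bounded $K$, both \textbf{A2} and $\Lambda_n\to0$ follow from $\min_kn_k\to\infty$. Hence Theorem \ref{thm:wilks} contains Theorem 2.1 of \cite{SDZ}, and the balance condition there is not needed.
\end{remark}

To see what happens when $\Lambda_n$ is larger, we separate heavy and light tails:
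\begin{itemize}
\item \textbf{A3.} $m\delta(m)\to\infty$ for $m=\min_kn_k$;
\item \textbf{A4.} $g^4$ is uniformly integrable.
\end{itemize}
A fixed $F$ satisfies \textbf{A3} if $\E\|X\|^4=\infty$, and \textbf{A4} otherwise. Under \textbf{A4}, $\Lambda_n\asymp\sum_kn_k^{-1}$.

The shift under \textbf{A3} is described by a function that does not depend on $F$. With $\xi$ standard normal, put
\[
{\cal L}(z,y)=\max_{u:\,1+uy>0}\{2uz-u^2+2\log(1+uy)\},\qquad b(y)=\E{\cal L}(\xi,y)-1 .
\]
Thus $b(y)$ is the bias caused by adding one observation of relative size $y$ to a large sample. Lemma \ref{lem:b} shows that $b(y)\asymp\log(1+y^4)$. For the shift under \textbf{A4}, let $\varphi(x)=\E\{g(X)\psi(x,X)\}$ and
\begin{gather*}
\mu_j=\E g^j,\quad \tau=\E\psi^2,\quad \gamma=\E g\varphi,\quad \nu=\E g^2\varphi,\quad \kappa=\E\varphi^2,\\
B=\frac{\mu_4}2-\frac{\mu_3^2}3-\frac\tau2-2\kappa+2\nu-2\mu_3\gamma+8\gamma^2 .
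\end{gather*}

\begin{theorem}\label{thm:shift}
Assume $H_0$, \textbf{A1}, \textbf{A2} and $K\to\infty$. Let
\[
a_n=\sum_kn_k\,\E\, b\big(g/\sqrt{n_k}\big)\ \text{ under \textbf{A3}},\qquad
a_n=B\sum_k\frac1{n_k}-\frac{2\gamma^2K^2}{n}\ \text{ under \textbf{A4}}.
\]
In both cases
\[
-2\log R=K+a_n+\sqrt{2K}\,\xi_n+o_p(\Lambda_n),\qquad \xi_n\stackrel d\to N(0,1).
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:iff}
Assume $H_0$, \textbf{A1}, \textbf{A2} and one of the following: (i) \textbf{A3}; (ii) \textbf{A4} and $\liminf(B-2\gamma^2)>0$; (iii) \textbf{A4} and $\limsup B<0$. Then \eqref{W} holds if and only if $\Lambda_n=o(\sqrt K)$. If $\Lambda_n/\sqrt K\to\infty$, the size of the $\chi^2_{K-1}$ test at any nominal level in $(0,1)$ tends to one in cases (i) and (ii), and to zero in case (iii).
\end{corollary}

For equal sample sizes, \textbf{A2} need not be assumed.

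\begin{corollary}\label{cor:bal}
Assume $H_0$ and $n_1=\dots=n_K=m\to\infty$, and consider fixed $F$ with $0<\sigma<\infty$.
\begin{itemize}
\item[(i)] If $\E\|X\|^4=\infty$, then \eqref{W} holds if and only if $\sqrt K\,m\,\E\log(1+\|X\|^4/m^2)\to0$.
\item[(ii)] For $2\le q<4$, \eqref{W} holds for every $F$ with $\E\|X\|^q<\infty$ if and only if $K=O(m^{q-2})$.
\item[(iii)] For $q\ge4$, \eqref{W} holds for every $F$ with $\E\|X\|^q<\infty$ if and only if $K=o(m^2)$.
\end{itemize}
\end{corollary}

In terms of $n=Km$, these ranges are $K=O(n^{(q-2)/(q-1)})$ and $K=o(n^{2/3})$. In particular, a bounded $K$ is all that a second moment alone can guarantee.

\begin{remark}
The first two terms of $B$ form the Bartlett constant of EL for a mean \cite{DHR}. The term $-\tau/2$ reflects the upward bias of the jackknife variance, whose effect on JEL was identified by Matsushita and Otsu \cite{MO}. The term $-2\gamma^2K^2/n$ is of Neyman--Scott type \cite{NS}: the $K$ scores for $\theta$ are biased, and their biases add up when $\theta$ is profiled out.
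\end{remark}

\begin{remark}
In general \textbf{A2} cannot be replaced by $\min_kn_k\to\infty$. Let $F$ be Bernoulli$(1/3)$ and $K=2^{4m}$, with $2^m$ samples of size $m$ and the others of size $K^2$. Then $\Lambda_n=o(\sqrt K)$. With probability tending to one, some small sample is constant, which forces $\theta=0$, while all pooled pseudo-values are close to $2/9$ or $8/9$. In that event $R=0$.
\end{remark}

\section{Examples}

The computations in this section are analytic.

\subsection{Heavy-tailed distributions}
Let $F$ be a multivariate $t$ distribution with $s$ degrees of freedom. Then $\delta(m)\asymp m^{1-s/2}$ for $2<s<4$, and $\delta(m)\asymp m^{-1}\log m$ for $s=4$. For samples of size $m$, \eqref{W} therefore holds if and only if $K=o(m^{s-2})$ and $K=o\{(m/\log m)^2\}$, respectively. For $t(3)$, the number of samples must be negligible compared with their size.

\subsection{Bounded distributions}\label{sec:bounded}
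Let $F$ be Bernoulli$(p)$ with $p\notin\{0,1/2,1\}$. Then $\psi(x,x')=\gamma g(x)g(x')$, so $\kappa=\tau=\gamma^2$, $\nu=\gamma\mu_3$ and $\mu_4=1+\mu_3^2$. Thus $B=1/2+\mu_3^2/6+11\gamma^2/2$, and case (ii) of Corollary \ref{cor:iff} applies.

Let $F$ be uniform on $(-1,1)$. In terms of Legendre polynomials, $g=\sqrt5P_2$ and $\varphi=(3P_4-10P_2)/7$. Hence $\mu_3=-\gamma=2\sqrt5/7$, $\mu_4=15/7$, $\tau=8$, $\kappa=3/7$ and $\nu=-2/7$. This gives $B=-121/294$, and case (iii) applies. The calibration can thus fail in either direction.

\subsection{High-dimensional distributions}
Let $d\to\infty$ at any rate. Suppose that the coordinates of $X$ are i.i.d.\ from a fixed law with mean zero, variance one, kurtosis $\beta>1$ and finite eighth moment. Put $Y=(\|X-X'\|^2-2d)/\sqrt d$. Then $Y^4$ is uniformly integrable, and
\[
\|X-X'\|-\sqrt{2d}=\frac{\sqrt d\,Y}{\|X-X'\|+\sqrt{2d}}=\frac Y{\sqrt8}+o(1)\quad\text{in }L^4 .
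\]
Taking projections gives, up to $o(1)$ in $L^4$,
\[
g=\frac{\|X\|^2-d}{\sqrt{(\beta-1)d}},\qquad \psi=\frac{-2X^TX'}{\sqrt{(\beta-1)d}} .
\]
So \textbf{A1} and \textbf{A4} hold, $\mu_3\to0$, $\mu_4\to3$ and $\tau\to4/(\beta-1)$. Since $\|\E g(X)X\|\le1$, we also have $\kappa,\gamma,\nu\to0$, and therefore $B\to3/2-2/(\beta-1)$. Under \textbf{A2} and for $\beta\ne7/3$, \eqref{W} holds if and only if $\sum_kn_k^{-1}=o(\sqrt K)$, however large $d$ is. Beyond this range the test is liberal for $\beta>7/3$, which includes normal data, and conservative for $\beta<7/3$.

\section{Conclusion}

The chi-square calibration of the JEL $K$-sample test needs neither balanced samples nor a fixed dimension. Its tolerance for many samples is governed by $\Lambda_n/\sqrt K$, and Theorem \ref{thm:shift} gives the error when this ratio is not small.

One case is only partly settled. Under \textbf{A4} with $0\le B\le2\gamma^2$, the two terms of $a_n$ can cancel. Theorem \ref{thm:shift} then shows that \eqref{W} is equivalent to $a_n=o(\sqrt K)$ as long as $\Lambda_n=O(\sqrt K)$, but a larger $K$ may require a further term. We have not treated $\sigma=0$, infinite variance or the power of the test.

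\section{Appendix}

We assume $H_0$ and \textbf{A1} throughout. Lemmas \ref{lem:mom}--\ref{lem:main} concern one sample $X_1,\dots,X_m$. Their limits hold along any sequence in which $m\to\infty$ and $F$ ranges over the family in \textbf{A1}. They are therefore uniform in $k$ when applied with $m=n_k$. Write $\delta=\delta(m)$. Since $\log(1+x^2)\le C\min(x,x^2)$ for $x\ge0$, and since $m\delta(m)$ increases with $m$, \textbf{A1} gives
\[
\delta\to0,\qquad \delta\ge c/m .
\]
In these lemmas \textbf{A3} means $m\delta\to\infty$.

Let $\psi_{ij}=\psi(X_i,X_j)$, $\Psi_i=\sum_{j\ne i}\psi_{ij}$ and $D=\sum_{i<j}\psi_{ij}/\{\sqrt m(m-1)\}$. Substituting the Hoeffding decomposition into the pseudo-values gives
\[
w_i:=\frac{\hat V_i-\theta_0}{2\sigma\sqrt m}=y_i+\rho_i,\qquad
y_i=\frac{g(X_i)}{\sqrt m},\qquad
\rho_i=\frac{\Psi_i}{\sqrt m(m-2)}-\frac D{m-2},
\]
and $\sum_i\rho_i=D$. At $\theta=\theta_0+2\sigma t$, minus twice the log JEL ratio of the sample is
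\[
\ell(t)=\sup_u2\sum_i\log\{1+uw_i(t)\},\qquad w_i(t)=w_i-t/\sqrt m,
\]
a convex function of $t$. Denote the maximizer by $\hat u(t)$. Write $\ell=\ell(0)$, $\hat u=\hat u(0)$ and $G(u)=2\sum_i\log(1+uw_i)$, with $G=-\infty$ outside its domain.

Fix $0<\eps<1/10$. Call $i$ {\em large} if $|g(X_i)|>\eps\sqrt m$, and {\em small} otherwise. Let $N$ count the large indices, and put $\yb_i=y_i\one(i\text{ small})$. Multiplying $\sigma$ by $\{\E g^2\one(|g|\le\eps\sqrt m)\}^{1/2}$, which tends to one, leaves $\ell$ unchanged. It changes $\hat u$, $g$ and $\psi$ by factors tending to one, and this affects none of the assertions below (for $b$, see Lemma \ref{lem:b}). In Lemmas \ref{lem:mom}--\ref{lem:main} we may thus assume that $m\E\yb_1^2=1$, that $|\yb_i|\le2\eps$, and that $|y_i|>\eps$ for large $i$. Define
\begin{gather*}
Z=\sum\yb_i,\quad Q=\sum\yb_i^2-1,\quad T_j=\sum\yb_i^j,\quad t_j=\E T_j,\quad W=\sum_{i\text{ large}}\{1+\log(1+|y_i|)\},\\
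\Omega=1+|Z|+\sum\yb_i^2+N,\quad \zeta_1=|Q|+T_4^{1/2},\quad \zeta_2=|D|+\|\rho\|,\quad \zeta=\zeta_1+\zeta_2,
\end{gather*}
where $\|\rho\|^2=\sum\rho_i^2$. Constants $c,C$ do not depend on $\eps$, while $c_\eps,C_\eps$ and $o(\cdot)$ terms may. All bounds are for sufficiently large $m$. The definition of $\delta$ and the Cauchy--Schwarz inequality give
\[
t_3^2\le t_4\le C\delta,\qquad \E N\le\E W\le C_\eps\delta,\qquad
(\E Z)^2\le m\E(y_1^2;1\text{ large})\,\E N=o(\delta).
\]

\begin{lemma}\label{lem:b}
The function $b$ is even, continuous and positive off the origin. Moreover, $b(y)\sim y^4/2$ as $y\to0$, and $b(y)\sim2\log|y|$ as $|y|\to\infty$. Also,
\begin{equation}\label{Lbounds}
0\le{\cal L}\le2(1+|z|)^2+2\log(1+|y|),\quad |\partial_z{\cal L}|\le2(1+|z|),\quad |\partial_y{\cal L}|\le\frac{4(1+|z|)^2}{|y|}.
\end{equation}
\end{lemma}
\begin{proof}
The maximizer satisfies $u-z=y/(1+uy)$. Hence $u(u-z)<1$ and $|u|\le1+|z|$. Since $\partial_z{\cal L}=2u$ and $\partial_y{\cal L}=2u(u-z)/y$, \eqref{Lbounds} follows. Evenness of $b$ follows from ${\cal L}(z,-y)={\cal L}(-z,y)$.

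For $y=1/a>0$, the substitution $v=u+a$ gives
\[
{\cal L}(z,y)=z^2-2\log a+\max_{v>0}\{2\log v-(v-x)^2\},\qquad x=z+a .
\]
The last maximum has derivative $2\omega(x)$ in $x$, where $\omega>0$ solves $\omega^2+x\omega=1$. Note that $\omega'=-\omega^2/(1+\omega^2)$. Evaluate $\omega$ at $a+\xi$. Stein's identity gives $1=\E\omega^2+a\E\omega+\E\omega'$, that is,
\[
f(a):=1-a\E\omega=\E\frac{\omega^4}{1+\omega^2}>0 .
\]
Thus $db/da=2\E\omega-2/a=-2f(a)/a$. Since $0\le{\cal L}\le(z+y)^2$, dominated convergence gives $b\to0$ as $y\to0$. Therefore
\[
b(y)=2\int_{1/|y|}^\infty f(a)\,\frac{da}a .
\]
Clearly $f(a)\to1$ as $a\to0$. Also $a^4f(a)\to1$ as $a\to\infty$, because $a\omega\to1$, $a\omega\le2$ on $\{|\xi|\le a/2\}$, and $\omega\le1+|x|$ everywhere. The two asymptotic relations follow.
\end{proof}

\begin{lemma}\label{lem:mom}
For each fixed $r\ge0$,
\begin{gather}
\E\Omega^r\le C,\quad \E\Omega^r\zeta^2\le C\delta,\quad \E\Omega^r\zeta^4\le C(\delta^2+\eps^4\delta),\quad \E\Omega^r\zeta_2^4\le Cm^{-2},\label{m1}\\
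\E W^2=o(1),\quad \E W\Omega^r\le C_\eps\delta,\quad \E W\Omega^r\{\zeta_1^4+\one(N\ge2)\}=o(\delta).\label{m2}
\end{gather}
Moreover, $\E\Omega^r(T_3-t_3)^2\le C\eps^2\delta$, and $\E N\Omega^r\zeta^j=o(\delta)$ for $0<j\le4$.
\end{lemma}
\begin{proof}
Put $f_\pm(X_i)=\pm\yb_i+\yb_i^2+\one(i\text{ large})$. Then $|f_\pm|\le1$ and $m|\E f_\pm|+m\E f_\pm^2\le C$, so $(\E e^{f_\pm})^m\le C$. Also $\Omega^r\le C\sum_\pm\exp\{\sum_if_\pm(X_i)\}$. It therefore suffices to prove \eqref{m1} and the bound for $T_3$ with $r=0$, for i.i.d.\ observations with density $e^{f_\pm}/\E e^{f_\pm}$ relative to $F$. This density is bounded and lies within $C/\sqrt m$ of $1$ in $L^2(F)$.

Under the new law, the mean of $\sum\yb_i^j$ moves by at most $C(m\E\yb_1^{2j})^{1/2}$. We have $m\E\yb_1^j\le C\eps^{j-4}\delta$ for even $j\ge4$. Rosenthal's inequality then gives the bounds for $Q$, $T_3$ and $T_4$.

The Hoeffding decomposition of $\psi$ under the new law has a constant term of size $O(1/m)$, a linear term of $L^4$ norm $O(m^{-1/2})$, and a degenerate term of bounded $L^4$ norm. The first two bounds follow from the degeneracy of $\psi$ under $F$ and the Cauchy--Schwarz inequality. A sum of a degenerate kernel over all pairs has $L^4$ norm $O(m)$, because in a nonzero term of its fourth moment every index occurs at least twice. Hence $\Psi_1$ and $\sum_{i<j}\psi_{ij}$ have $L^4$ norms $O(\sqrt m)$ and $O(m)$. Together with $\|\rho\|^4\le m\sum\rho_i^4$, this gives the bound for $\zeta_2$.

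Next, $\E W^2\le(\E W)^2+C_\eps m\E(y_1^2;1\text{ large})\to0$. For the rest of \eqref{m2}, use symmetry to replace $W$ by $m$ times its first summand. When index $1$ is large, $\Omega$, $\zeta_1$ and $N$ depend only on $X_2,\dots,X_m$. The preceding bounds also hold with one summand deleted. So the conditional means of $\Omega^r$, $\Omega^r\zeta_1^4$ and $\Omega^r\one(N\ge2)$ are $O(1)$, $o(1)$ and $o(1)$.

Finally, $\E N\Omega^r\zeta^4=o(\delta)$ because $N\le\min(W,\Omega)$. H\"older's inequality and $\E N\Omega^r\le C_\eps\delta$ give the cases $j<4$.
\end{proof}

\begin{lemma}\label{lem:good}
There are $c_0>0$ and an event ${\cal E}$, not depending on $\eps$, such that $\PP({\cal E}^c)\le Cm^{-3}$ and the following hold on ${\cal E}$. For $|t|\le c_0/2$, $\ell(t)$ is finite and
\begin{gather}
|\hat u(t)|\le C\sqrt m,\qquad I(t):=\sum_i\frac{w_i(t)^2}{\{1+\hat u(t)w_i(t)\}^2}\ge c,\label{g1}\\
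|\hat u(t)|\le C\{\Omega(1+\zeta_2)+\sqrt m|t|\},\qquad \ell\le C\Omega^2(1+\zeta_2)^2+2W.\label{g2}
\end{gather}
\end{lemma}
\begin{proof}
Since $\E g=0$, $\E g^2=1$ and \textbf{A1} holds, there are $c_0,C_0$ such that each set
\[
E_\pm=\{x:\ 2c_0\le\pm g(x)\le C_0,\ \E\psi(x,X)^4\le C_0\}
\]
has probability at least $3c_0$. Outside an event of exponentially small probability, each contains at least $2c_0m$ observations.

The Fuk--Nagaev inequality \cite{FN} states that a sum of at most $m$ i.i.d.\ centered variables with fourth moment at most $C_0$ exceeds $x$ in absolute value with probability at most $Cmx^{-4}+2e^{-cx^2/m}$. Conditioning on $X_i$ gives
\[
\PP\{X_i\in E_+\cup E_-,\ |\Psi_i|>c_0(m-2)/2\}\le Cm^{-3}.
\]
By Markov's inequality, the probability that there are more than $c_0m$ such indices is at most $Cm^{-3}$. By \eqref{m1}, $\PP\{\sqrt m|D|>c_0(m-2)/2\}\le Cm^{-4}$. Let ${\cal E}$ be the complement of all these events.

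On ${\cal E}$, for each sign, at least $c_0m$ small indices satisfy $c_0/2\le\pm\sqrt m\,w_i(t)\le C$. This gives finiteness and \eqref{g1}. Put $x_i=\hat u(t)w_i(t)$. We have $\sum x_i/(1+x_i)=0$ and $x_i/(1+x_i)<1$, so
\[
c\,\hat u(t)^2\le\sum_{i\text{ small}}\frac{x_i^2}{1+x_i}\le\hat u(t)\sum_{i\text{ small}}w_i(t)+N .
\]
The last sum is at most $|Z|+|D|+\sqrt N\|\rho\|+\sqrt m|t|$ in absolute value, which proves the first part of \eqref{g2}. For the second, use $\log(1+\hat uw_i)\le\hat uw_i$ for small $i$, and $\log(1+\hat uw_i)\le|\hat u|(1+|\rho_i|)+\log(1+|y_i|)$ for large $i$.
\end{proof}

Let $\ell^\circ$ and $u^\circ$ equal $\ell$ and $\hat u$ on ${\cal E}$, and zero elsewhere.

\begin{lemma}\label{lem:main}
\begin{itemize}
\item[(i)] $u^\circ=\sum y_i+o_p(1)$ and $\ell^\circ=(\sum y_i)^2+o_p(1)$. The variables $(\ell^\circ)^2$ are uniformly integrable, and $\E(u^\circ)^2=O(1)$.
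\item[(ii)] $\E u^\circ=-2\gamma/\sqrt m+o(\sqrt\delta)$.
\item[(iii)] $\E\ell^\circ=1+O(\delta)$. Under \textbf{A3}, $\E\ell^\circ=1+m\E b(y_1)+o(\delta)$. Under \textbf{A4}, $\E\ell^\circ=1+B/m+o(1/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\simeq$ for equality up to an error bounded by $C\eps\delta+o(\delta)$. Let $r$ be a sufficiently large fixed number. Put $L=2\sum\yb_i\rho_i$, $M=\|\rho\|^2$, $J=\sum\yb_i^2\rho_i$ and
\begin{align*}
\Gamma&=D-Z(Q+L)+Z^2T_3,\\
\Pi&=Z^2+2ZD-Z^2(Q+L+M)+\tfrac23Z^3(T_3+3J)-\tfrac12Z^4T_4+\Gamma^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $|T_3|\le\Omega\zeta_1$, $|L|\le2\Omega\zeta_2$ and $|J|\le\zeta_1\zeta_2$. Hence $|\Gamma|\le C\Omega^3\zeta$ and $|\Pi-Z^2|\le C\Omega^6(\zeta+\zeta^2)$.

\smallskip
{\em Step 1: no large index.} We claim that on ${\cal E}\cap\{N=0\}$,
\begin{equation}\label{taylor}
|\ell-\Pi|\le C\Omega^r\zeta^{5/2},\qquad |\hat u-Z-\Gamma|\le C\Omega^r\zeta^{3/2}.
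\end{equation}
Let $c_1$ be a small constant. If $\Omega^3\zeta^{1/2}>c_1$, then \eqref{taylor} follows from \eqref{g2} and the bounds on $\Gamma$ and $\Pi$. Otherwise $\max|w_i|\le2\zeta^{1/2}$ and $|\hat u|\le C\Omega$, and $|uw_i|\le1/2$ for $|u|\le C\Omega$. We have $\sum w_i=Z+D$ and $\sum w_i^2=1+Q+L+M$. Up to $O(\zeta^{5/2})$, the sums $\sum w_i^3$, $\sum w_i^4$ and $\sum|w_i|^5$ equal $T_3+3J$, $T_4$ and $0$. Taylor's formula gives, for $|u|\le C\Omega$,
\[
G(Z)=\Pi-\Gamma^2+O(\Omega^5\zeta^{5/2}),\quad \tfrac12G'(Z)=\Gamma+O(\Omega^3\zeta^2),\quad -\tfrac12G''(u)=1+O(\Omega\zeta^{1/2}).
\]
Maximizing $G$ proves \eqref{taylor}. By \eqref{m1} and H\"older's inequality, the two bounds in \eqref{taylor} have means at most $C\delta^{3/4}(\delta^2+\eps^4\delta)^{1/4}\simeq0$ and $C\delta^{3/4}$.

Since $\PP({\cal E},N=0)\to1$ and $\zeta=o_p(1)$, the first two assertions of (i) follow. The others follow from \eqref{g2}, because $\Omega$ has bounded moments of all orders, while $\Omega^4\zeta_2^4+W^2\to0$ in $L^1$.

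\smallskip
{\em Step 2: at least one large index.} By Lemma \ref{lem:mom} and \eqref{g2}, $\E(|\Pi-Z^2|;N\ge1)$ and $\E(\ell^\circ+Z^2;N\ge2)$ are $o(\delta)$. On ${\cal E}\cap\{N=1\}$, let $*$ denote the large index. We claim that
\begin{equation}\label{onebig}
|\ell-{\cal L}(Z,y_*)|\le C_\eps\Omega^r(\zeta^{1/2}+\zeta^2)+CW\one(\Omega^3\zeta^{1/2}>c_\eps).
\end{equation}
When the indicator is one, this follows from \eqref{Lbounds} and \eqref{g2}. When it is zero, Taylor's formula for the small indices gives
\[
G(u)=2uZ-u^2+2\log\{1+u(y_*+\rho_*)\}+O(\Omega^r\zeta^{1/2}),\qquad |u|\le C\Omega .
\]
This interval contains the maximizers defining $\ell$ and ${\cal L}(Z,y_*+\rho_*)$. Since $|\rho_*|\le\zeta\le\eps/2$, the bound on $\partial_y{\cal L}$ completes the proof of \eqref{onebig}.

On $\{N=1\}$, the first term in \eqref{onebig} has mean $o(\delta)$ by Lemma \ref{lem:mom}. The second has mean at most
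\[
C_\eps\E W\Omega^{24}\zeta_1^4+C_\eps(\E W^2)^{1/2}(\E\Omega^{24}\zeta_2^4)^{1/2}=o(\delta).
\]
The variables $\Pi$, $Z^2$, $Z+\Gamma$ and ${\cal L}(Z,y_*)\one(N=1)$ are bounded in $L^2$. So ${\cal E}^c$ contributes $O(m^{-3/2})=o(\delta)$ to their means. With $Z'=\sum_{i\ge2}\yb_i$, symmetry and \eqref{m2} give
\[
\E\{{\cal L}(Z,y_*)-Z^2;N=1\}=m\E\{{\cal L}(Z',y_1)-Z'^2;1\text{ large}\}+o(\delta).
\]
Here $Z'$ is independent of $y_1$ and converges to $N(0,1)$ together with its second moment. It can thus be coupled with $\xi$ so that $\E(Z'-\xi)^2\to0$. The bound on $\partial_z{\cal L}$ shows that $\E\{{\cal L}(Z',y)-Z'^2\}-b(y)\to0$ uniformly in $y$. Finally, $\E(|u^\circ|+|Z+\Gamma|;N\ge1)\le C_\eps\delta$. Combining the two steps,
\begin{equation}\label{reduce}
\E\ell^\circ\simeq\E\Pi+m\E\{b(y_1);1\text{ large}\},\qquad \E u^\circ=\E\Gamma+o(\sqrt\delta).
\end{equation}

{\em Step 3: the means of $\Pi$ and $\Gamma$.} Give $Z,Q,T_3,T_4$ the weights $1,2,3,4$. Apart from $\E Q=0$, a joint cumulant of total weight $j$ equals $t_j$ plus multiples of $m^{1-l}t_{j_1}\cdots t_{j_l}$, where $l\ge2$ and $j_1+\dots+j_l=j$. Now $t_2=1$ and $t_j=o(1)$ for $j\ne2$. So these corrections are $o(1/m)$, except for $-1/m$ in the cumulants of $(Z,Z,Q)$ and $(Q,Q)$, and $-3/m$ in that of $(Z,Z,Z,Z)$. Also $t_1=o(\sqrt\delta)$, and $t_j\simeq0$ for $j\ge5$. Let $\Gamma_0=Z^2T_3-ZQ$. Expanding moments in cumulants gives $\E\Gamma_0=o(\sqrt\delta)$ and
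\begin{equation}\label{cum}
\begin{gathered}
\E Z^2\simeq1,\qquad \E Z^2Q\simeq t_4-1/m,\qquad \E Z^3T_3\simeq t_3^2+3t_4,\qquad \E Z^4T_4\simeq3t_4,\\
\E\Gamma_0^2\simeq3t_3^2-6t_3^2+(t_4-1/m+2t_3^2)=t_4-1/m-t_3^2 .
\end{gathered}
\end{equation}
Thus $\Pi_0$, obtained from $\Pi$ by setting $D=L=M=J=0$, has mean $\E\Pi_0\simeq1+t_4/2-t_3^2/3$.

By degeneracy, the product of $\psi_{12}$ and a variable not involving $X_2$ has mean zero. Hence $\E D=\E ZD=0$. Moreover,
\begin{equation}\label{LJ}
L=\frac{2\sum_{i\ne j}\yb_i\psi_{ij}}{\sqrt m(m-2)}-\frac{2ZD}{m-2},\qquad
J=\frac{\sum_{i\ne j}\yb_i^2\psi_{ij}}{\sqrt m(m-2)}-\frac{(1+Q)D}{m-2}.
\end{equation}
Let $Z''=\sum_{i\ge3}\yb_i$ and $\bar m=\sqrt m(m-1)/(m-2)$. Then, up to $O(m^{-3/2})$,
\begin{equation}\label{ZL}
\E ZL=2\bar m\,\E\yb_1\yb_2\psi_{12},\qquad
\E Z^2L=2\bar m\{3\E\yb_1^2\yb_2\psi_{12}+2\E Z''\,\E\yb_1\yb_2\psi_{12}\}.
\end{equation}
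Since $m\E\yb_1\yb_2\psi_{12}=\gamma+o(1)$, we get $\E\Gamma=-2\gamma/\sqrt m+o(\sqrt\delta)$. This proves (ii).

Since $|\E\yb_1^2\yb_2\psi_{12}|\le C\sqrt\delta/m$, we also get $\E Z^2L=O(\sqrt{\delta/m})$. Apart from $2ZD-Z^2L$, all terms of $\Pi-\Pi_0$ are bounded by $C\Omega^r\zeta\zeta_2$. Therefore
\[
\E\Pi\simeq1+t_4/2-t_3^2/3+O(\sqrt{\delta/m}),
\]
and \eqref{reduce} gives $\E\ell^\circ=1+O(\delta)$.

Under \textbf{A3}, $\sqrt{\delta/m}=o(\delta)$. For each fixed $a$,
\[
|t_3|\le Ca/\sqrt m+C\{\E g^2\one(|g|>a)\}^{1/2}t_4^{1/2},
\]
so $t_3^2=o(\delta)$. By Lemma \ref{lem:b}, $t_4/2$ differs from $m\E\{b(y_1);1\text{ small}\}$ by $\delta$ times a quantity that vanishes with $\eps$. Letting $m\to\infty$ and then $\eps\to0$ proves (iii) under \textbf{A3}.

\smallskip
{\em Step 4: the constant $B$.} Under \textbf{A4}, $\delta\asymp1/m$, and the contribution of large indices in \eqref{reduce} is $o(1/m)$. Also $\sqrt m\,\yb_1-g(X_1)\to0$ in $L^4$, so $mt_4=\mu_4+o(1)$ and $\sqrt m\,t_3=\mu_3+o(1)$. By \eqref{ZL}, $\E Z^2L\simeq6\nu/m$. By \eqref{LJ},
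\[
\E Z^3J\simeq\bar m\,\E(\yb_1+\yb_2+Z'')^3\yb_1^2\psi_{12}\simeq3\nu/m .
\]
Indeed only monomials containing $\yb_2$ contribute, and each of these except $3Z''^2\yb_2$ has an extra factor bounded by $2\eps$. Next, $M=\sum\Psi_i^2/\{m(m-2)^2\}+O(D^2/m)$, which gives
\[
\E Z^2M\simeq m^{-1}\E Z^2\psi_{12}^2+2\E\yb_2\yb_3\psi_{12}\psi_{13}\simeq(\tau+2\kappa)/m .
\]

It remains to find $\E\Gamma^2$. Let $L^*=2m^{-1}\sum\varphi(X_i)$. The kernel $\sqrt m\,\yb_1\psi_{12}$ is bounded in $L^2$. Its mean given $X_1$ is zero, and its mean given $X_2$ is $\varphi(X_2)+o(1)$ in $L^2$. Projection in \eqref{LJ} therefore gives $\E(L-L^*)^2=o(1/m)$. Also $\E Z^4(L-L^*)^2=O(1/m)$, by \eqref{m1} and $\E\varphi^4\le\E\psi^4$. Hence $\E Z^2(L-L^*)^2=o(1/m)$. Together with the bound for $T_3-t_3$ in Lemma \ref{lem:mom}, this yields
\[
\E\Gamma^2\simeq\E(D-ZY)^2,\qquad Y=Q-t_3Z+L^* .
\]
Here $Y$ is the sample mean of a function that differs by $o(1)$ in $L^2$ from $\eta=g^2-1-\mu_3g+2\varphi$, and $\E Y=o(1/m)$. Direct expansion gives
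\[
\E D^2\simeq\frac\tau{2m},\qquad \E DZY\simeq\frac{\E\varphi\eta}m,\qquad \E Z^2Y^2\simeq\frac{\E\eta^2+2(\E g\eta)^2}m ,
\]
the fourth cumulant in the last expression being $O(\eps^2/m)+o(1/m)$. Since
\[
\E g\eta=2\gamma,\qquad \E\varphi\eta=\nu-\mu_3\gamma+2\kappa,\qquad \E\eta^2=\mu_4-1-\mu_3^2+4(\nu-\mu_3\gamma+\kappa),
\]
we obtain $\E\Gamma^2\simeq(\tau/2+\mu_4-1-\mu_3^2+2\nu-2\mu_3\gamma+8\gamma^2)/m$. Inserting these values and \eqref{cum} into the definition of $\Pi$ gives $\E\Pi\simeq1+B/m$. Letting $\eps\to0$ completes the proof.
\end{proof}

We return to $K$ samples. A subscript $k$ now refers to ${\cal A}_k$, so that $-2\log R=\inf_t\sum_{k=0}^K\ell_k(t)$. Under \textbf{A2}, all of ${\cal E}_0,\dots,{\cal E}_K$ occur with probability tending to one.

\begin{lemma}\label{lem:quad}
Assume \textbf{A2}. Let $s_n=n^{-1/2}$, or assume \textbf{A4} and let $s_n=n^{-1/2}+K/n$. If $S:=\sum_{k=0}^K\sqrt{n_k}\,u_k^\circ=O_p(ns_n)$, then
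\[
-2\log R=\sum_{k=0}^K\ell_k^\circ-\frac{S^2}{2n}+o_p(ns_n^2).
\]
\end{lemma}
\begin{proof}
Consider one sample, of size $m\le n$. Differentiating the equation for $\hat u(t)$ gives, on ${\cal E}$ and for $|t|\le c_0/2$,
\[
\ell'(t)=-2\sqrt m\,\hat u(t),\qquad \ell''(t)=2m\{I(t)^{-1}+\hat u(t)^2/m\}.
\]
By \eqref{g1}, $\ell''(t)\le Cm$.

Fix $x$ and let $|t|\le|x|s_n$. For the first choice of $s_n$, \eqref{g2} gives $\hat u(t)=O_p(1)$, and $\max|w_i(t)|=o_p(1)$. For the second, Jensen's inequality gives $K^4/n^3\le\sum_kn_k^{-3}\to0$, so $s_n=o(m^{-1/4})$. Then $\hat u(t)=o_p(m^{1/4})$ by \eqref{g2}, and $\max|w_i(t)|=O_p(m^{-1/4})$ because $\E g^4$ is bounded. In both cases $\max|\hat u(t)w_i(t)|\to0$ and $\sum w_i(t)^2\to1$ in probability, uniformly in $t$. Hence $\ell''(t)/(2m)\to1$ in probability, and bounded convergence gives
\[
\E\big\{|\ell(xs_n)-\ell+2\sqrt m\,\hat u\,xs_n-mx^2s_n^2|;{\cal E}\big\}=o(ms_n^2).
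\]
Sum over $0\le k\le K$ and use $\sum_{k=0}^Kn_k=2n$. For each $x$,
\[
\frac1{ns_n^2}\Big[\sum_{k=0}^K\{\ell_k(xs_n)-\ell_k\}+2xs_nS\Big]\stackrel p\to2x^2 .
\]
The left side is convex in $x$. Pointwise convergence in probability of convex functions to a nonrandom limit is uniform on compact sets \cite{Pollard}. Since $S/(ns_n)=O_p(1)$, convexity also confines the minimization of $\sum_{k=0}^K\ell_k(xs_n)$ to $|x|=O_p(1)$. Minimizing the quadratic proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $K\to\infty$ and $\min_kn_k\to\infty$. Then
\begin{gather}
\sum_k\ell_k^\circ=K+\sum_k(\E\ell^\circ_k-1)+\sqrt{2K}\,\xi_n,\qquad \xi_n\stackrel d\to N(0,1),\label{clt}\\
-2\log R\ge\sum_k\ell_k^\circ-4\gamma^2\sum_kn_k^{-1}+o(\Lambda_n)+O_p(1).\label{lower}
\end{gather}
If \textbf{A2} holds, then also $-2\log R\le\sum_k\ell_k^\circ+O_p(1)$.
\end{lemma}
\begin{proof}
The variables $\ell^\circ_1,\dots,\ell^\circ_K$ are independent. By Lemma \ref{lem:main}(i), their squares are uniformly integrable and their variances tend to $2$ uniformly. Lindeberg's theorem gives \eqref{clt}. The upper bound follows by taking $t=0$, since $\ell_0=O_p(1)$.

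For \eqref{lower}, consider positive weights $p_i$ on one sample with $\sum p_i=1$ and $\sum p_iw_i(t)=0$. For $u$ in the domain of $G$, the inequality $\log x\le x-1$ gives $\sum\log\{mp_i(1+uw_i)\}\le\sqrt m\,ut$. Thus $\ell(t)\ge G(u)-2\sqrt m\,ut$ for all $u$ and $t$. Consequently
\begin{equation}\label{dual}
-2\log R\ge\sum_{k=0}^KG_k(u_k)\qquad\text{whenever}\quad\sum_{k=0}^K\sqrt{n_k}\,u_k=0 .
\end{equation}
For $k\ge1$, let $I_k$ indicate that ${\cal E}_k$ occurs and that the $k$th sample satisfies
\[
\max|w_i|\le\eps_n,\qquad \sum w_i^2\le1+\eps_n,\qquad |\hat u|\le\eps_n^{-1/2}.
\]
Choose $\eps_n\to0$ so slowly that $\E I_k\to1$ uniformly. Put $e_k=\E u_k^\circ/\E I_k$ and $u_k=u_k^\circ-e_kI_k$. By Lemma \ref{lem:main}(ii), $\max_k|e_k|\to0$ and $\sum_ke_k^2=4\gamma^2\sum_kn_k^{-1}+o(\Lambda_n)$.

If $I_k=0$, then $G_k(u_k)=\ell_k^\circ$. If $I_k=1$, then $-G_k''/2\le1+o(1)$ between $u_k$ and $\hat u_k$, so $G_k(u_k)\ge\ell_k^\circ-\{1+o(1)\}e_k^2$. The $u_k$ are independent and centered, with bounded variances. Hence $u_0=-n^{-1/2}\sum_k\sqrt{n_k}\,u_k$ is $O_p(1)$. In the pooled sample, $\max|w_i|=o_p(1)$, while $\sum w_i$ and $\sum w_i^2$ are $O_p(1)$. Therefore $G_0(u_0)=O_p(1)$, and \eqref{dual} gives \eqref{lower}.
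\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:wilks}.}
By passing to subsequences, we may assume that $K$ is constant or tends to infinity.

Let $K$ be constant. For $0\le k\le K$, let $Z_k$ be the sum of $g$ over ${\cal A}_k$, divided by $\sqrt{n_k}$. Then $Z_0=\sum_k\sqrt{n_k/n}\,Z_k$, and $(Z_1,\dots,Z_K)$ is asymptotically standard normal. By Lemma \ref{lem:main}(i), $S=2\sqrt nZ_0+o_p(\sqrt n)$. Lemma \ref{lem:quad} with $s_n=n^{-1/2}$ gives
\[
-2\log R=\sum_kZ_k^2-\Big(\sum_k\sqrt{n_k/n}\,Z_k\Big)^2+o_p(1).
\]
Along a further subsequence the unit vector $(\sqrt{n_k/n})_{k=1}^K$ converges, and the limit law is $\chi^2_{K-1}$.

Let $K\to\infty$. The constant $\gamma$ is bounded and $\sum_kn_k^{-1}\le C\Lambda_n$. Lemmas \ref{lem:main}(iii) and \ref{lem:sandwich} give
\[
-2\log R=K+\sqrt{2K}\,\xi_n+O_p(1+\Lambda_n).
\]
Thus $(-2\log R-K)/\sqrt{2K}$ tends to $N(0,1)$, as does $(\chi^2_{K-1}-K)/\sqrt{2K}$. In both cases the limit law is continuous, so \eqref{W} follows. \hfill$\Box$

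\medskip
\noindent\textbf{Proof of Theorem \ref{thm:shift}.}
Terms of order $o_p(\sqrt K)$ can be absorbed into $\xi_n$. Under \textbf{A3}, $\sum_kn_k^{-1}=o(\Lambda_n)$. The two bounds of Lemma \ref{lem:sandwich} then agree to the required order, and Lemma \ref{lem:main}(iii) identifies the shift.

Under \textbf{A4}, Lemma \ref{lem:main}(i)--(ii) and independence give $S=-2\gamma K+o(K)+O_p(\sqrt n)$. Apply Lemma \ref{lem:quad} with $s_n=n^{-1/2}+K/n$ to get
\[
-2\log R=\sum_k\ell_k^\circ-\frac{2\gamma^2K^2}n+o_p\Big(\frac{K^2}n\Big)+O_p\Big(1+\frac K{\sqrt n}\Big).
\]
Here $K^2/n\le\sum_kn_k^{-1}\le C\Lambda_n$ and $K/\sqrt n=o(\sqrt K)$. The result follows from \eqref{clt} and Lemma \ref{lem:main}(iii). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:iff}.}
Sufficiency is Theorem \ref{thm:wilks}. Suppose that $\Lambda_n/\sqrt K$ stays away from zero along a subsequence. Then $K\to\infty$ along it, because $\max_k\delta(n_k)\to0$. Lemma \ref{lem:b} and the inequality $K^2/n\le\sum_kn_k^{-1}$ give $a_n\ge c\Lambda_n$ in cases (i) and (ii), and $a_n\le-c\Lambda_n$ in case (iii). The remaining assertions follow from Theorem \ref{thm:shift}. \hfill$\Box$

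\medskip
\noindent\textbf{Proof of Corollary \ref{cor:bal}.}
Here $\Lambda_n=K\delta(m)$. If $\sqrt K\delta(m)\to0$, then $K=o(m^2)$. So \textbf{A2} holds, and Theorem \ref{thm:wilks} gives \eqref{W}. Conversely, \eqref{clt} and \eqref{lower} do not require \textbf{A2}. Under \textbf{A3}, or under \textbf{A4} with $B>4\gamma^2$, they give
\[
-2\log R\ge K+\sqrt{2K}\,\xi_n+c\Lambda_n+O_p(1)
\]
whenever $K\to\infty$. In these two cases \eqref{W} therefore forces $\sqrt K\delta(m)\to0$.

Part (i) follows, since Remark \ref{rem:contains} gives $\delta(m)\asymp m\E\log(1+\|X\|^4/m^2)$. Part (iii) follows from $\delta(m)\asymp1/m$ and the Bernoulli example of Section \ref{sec:bounded}, in which $B>4\gamma^2$.

For (ii), the bound $\log(1+y^4)\le C|y|^q$ and dominated convergence give $\delta(m)=o(m^{1-q/2})$, which proves sufficiency. If $K/m^{q-2}$ is unbounded, choose a subsequence $(K_j,m_j)$ with $m_j$ increasing, $K_j\ge4^jm_j^{q-2}$ and $m_j^{2-q/2}\ge2^j$. Let $F$ put mass $2^{-j}m_j^{-q/2}$ at a point of norm $\sqrt{m_j}$ for each $j\ge1$, and the remaining mass at the origin. Then $\E\|X\|^q<\infty=\E\|X\|^4$, and $\sigma>0$. Along the subsequence the expression in (i) is at least $\log2$, so \eqref{W} fails. \hfill$\Box$

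\end{document}
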